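# The Exact Value of Binary Autoencoding with Pairwise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Balsubramani (2016) posed binary autoencoding as a game, and found the minimax decoder for given encodings and pairwise correlations. The choice of encodings was left to a nonconvex problem with no global guarantee. We determine the worst-case value of the whole game. With $V$ visible bits and $H$ hidden units, it is exactly $2\,\mathbb E(\mathrm{Bin}(V,\tfrac12)-H)_+$ bits per example, for every $V$ and $H$. A deterministic polynomial-time algorithm meets this guarantee, to any accuracy, on every dataset. We also find the exact value when only a prescribed subset of the correlations is stored. For data with at most a fraction $p\le\frac12$ of ones, we prove that the loss per bit vanishes precisely when $H/V$ reaches $2p(1-p)$.

## 1 Introduction

An autoencoder receives $n$ examples of $V$ bits each and represents each by $H$ numbers. In the formulation of Balsubramani (2016), the decoder sees these encodings and the $VH$ correlations between visible and hidden units. It is charged the cross-entropy of its reconstructions against the worst data consistent with that information.

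The main theorem of that paper solves the decoder's problem: for any encodings, a layer of logistic neurons is minimax optimal. The resulting loss is the optimum of a convex program that depends on the encodings. The theorem does not say how small the encoder can make this loss. The accompanying algorithm, PC-AE, alternates between encoder and decoder and is not guaranteed to reach a global optimum.

We extend the minimax solution to the encoder. The best earlier lower bound we know for the worst-case loss is $V\ln2-H\ln(eV/H)$, which follows from Chardon et al. (2026) and is vacuous for $V/3\le H\le V$. Copying $H$ bits gives the upper bound $(V-H)\ln 2$. We show that the answer is
$$2\ln2\cdot\mathbb E\big(\mathrm{Bin}(V,\tfrac12)-H\big)_+ .$$

The main difficulty is the lower bound. Cross-entropy rewards every slight bias toward the correct bit, so counting the sign patterns that a decoder can produce is not enough. We replace the cross-entropy by a random linear program, and compare each solution of that program with its mirror image. The same method locates the critical width for sparse data.

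### 1.1 Notation

The data form a matrix $\mathbf X\in\{\pm1\}^{V\times n}$ and the encodings a matrix $\mathbf E\in[-1,1]^{H\times n}$, with columns $\mathbf x^{(i)}$ and $\mathbf e^{(i)}$. The correlations are $\mathbf B=\frac1n\mathbf X\mathbf E^\top$. A weight matrix $\mathbf W\in\mathbb R^{V\times H}$ has rows $\mathbf w_v$, and $\mathbf W_T$ consists of the rows in $T\subseteq[V]$. We write $\circ$ for the entrywise product and $t_+=\max(t,0)$, and put
$$\sigma(t)=\frac1{1+\exp(-t)},\qquad \phi(t)=\ln(1+\exp(-t)).$$
The loss of a reconstruction $\tilde{\mathbf x}\in[-1,1]^V$, in nats, is
$$\ell(\mathbf x,\tilde{\mathbf x})=\sum_{v=1}^V\left[\frac{1+x_v}2\ln\frac2{1+\tilde x_v}+\frac{1-x_v}2\ln\frac2{1-\tilde x_v}\right].$$

An *architecture* is a bipartite graph $G\subseteq[V]\times[H]$ listing the stored correlations. We say that $\mathbf W$ is *on $G$* if its entries outside $G$ vanish. Let $\nu_G(T)$ be the size of a maximum matching of $G$ between $T$ and $[H]$. The subscript $G$ is dropped when the graph is complete.

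### 1.2 Problem Setup

The game of Balsubramani (2016) has three moves.

- The encoder sees $\mathbf X$ and chooses $\mathbf E$.
- The decoder sees $\mathbf E$ and the entries of $\mathbf B$ in $G$, and chooses $\tilde{\mathbf X}\in[-1,1]^{V\times n}$.
- An adversary chooses $\mathbf X'\in[-1,1]^{V\times n}$ such that $\frac1n\mathbf X'\mathbf E^\top$ agrees with $\mathbf B$ on $G$. The loss is $\frac1n\sum_i\ell(\mathbf x'^{(i)},\tilde{\mathbf x}^{(i)})$.

Let $\mathcal L^*_G(\mathbf X,\mathbf E)$ be the minimax value of the last two moves. Theorem 1 of that paper, applied to each visible bit and its neighbors in $G$, states that
$$\mathcal L_G^*(\mathbf X,\mathbf E)=\inf_{\mathbf W\text{ on }G}\ \frac1n\sum_{i=1}^n\sum_{v=1}^V\phi\big(x_v^{(i)}\mathbf w_v^\top\mathbf e^{(i)}\big).\tag{1}$$
The optimal reconstructions are $2\sigma(\mathbf w_v^\top\mathbf e^{(i)})-1$, taken as limits if the infimum is not attained.

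We study the value of all three moves, and its worst case over datasets:
$$\mathrm{OPT}_G(\mathbf X)=\inf_{\mathbf E}\mathcal L_G^*(\mathbf X,\mathbf E),\qquad \mathrm{val}(G)=\sup_{n,\mathbf X}\mathrm{OPT}_G(\mathbf X).$$
For the complete graph we write $\mathrm{val}(V,H)$.

Section 2 gives the value, and Section 3 an algorithm that achieves it. Section 4 discusses earlier work, and Section 5 treats sparse data and fixed encodings. The proofs of the theorems are in Appendix A.

## 2 The Value of the Full Game

**Theorem 1.** *Let $T$ be a uniformly random subset of $[V]$. For every architecture $G$,*
$$\mathrm{val}(G)=2\ln2\cdot\mathbb E\big[\,|T|-\nu_G(T)\,\big].$$
*In particular, for all $V,H\ge1$,*
$$\mathrm{val}(V,H)=\frac{\ln 2}{2^{V-1}}\sum_{k>H}(k-H)\binom Vk .$$
*For every $G$, the dataset listing each point of $\{\pm1\}^V$ once is a worst case.*

Jensen's inequality and the bound $\mathbb E(\mathrm{Bin}(V,\frac12)-\frac V2)_+\le\sqrt V/4$ give
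$$(V-2H)_+\ \le\ \frac{\mathrm{val}(V,H)}{\ln2}\ \le\ (V-2H)_++\frac{\sqrt V}2 .$$
For example, at $V=784$ and $H=100$ the value is $404.8$ nats. The earlier bounds place it between $237$ and $475$.

Theorem 1 follows from a sharp statement about each individual decoder. Define the *distortion*
$$D_{\mathbf W}(\mathbf x)=\inf_{\mathbf e\in\mathbb R^H}\sum_{v=1}^V\phi(x_v\mathbf w_v^\top\mathbf e)\in[0,V\ln 2].$$
Replacing $(\mathbf W,\mathbf E)$ by $(c\mathbf W,\mathbf E/c)$ changes no logit, so the constraint that encodings lie in $[-1,1]$ can be dropped. By (1),
$$\mathrm{OPT}_G(\mathbf X)=\inf_{\mathbf W\text{ on }G}\ \frac1n\sum_{i=1}^nD_{\mathbf W}(\mathbf x^{(i)}).\tag{2}$$

**Theorem 2.** *Let $\mathbf x\in\{\pm1\}^V$ and $T\subseteq[V]$ be uniformly random. For every $\mathbf W\in\mathbb R^{V\times H}$,*
$$\mathbb E\,D_{\mathbf W}(\mathbf x)\ \ge\ 2\ln2\cdot\mathbb E\big[\,|T|-\operatorname{rank}\mathbf W_T\,\big].\tag{3}$$
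*If $\mathbf W^\varepsilon$ has rows $\varepsilon^v\mathbf w_v$, then $\mathbb E\,D_{\mathbf W^\varepsilon}(\mathbf x)$ tends to the right side of (3) as $\varepsilon\downarrow0$.*

So whatever the directions of the weight vectors, it is optimal on uniform data to put their lengths on widely separated scales. The autoencoder then reconstructs some bits with near certainty and abstains on the rest. Spreading partial information over many bits never does better.

## 3 Learning a Worst-Case Optimal Autoencoder

In this section $G$ is complete and $H\le V$.

### 3.1 Encoding by Sign Changes

For $\mathbf z\in\{\pm1\}^V$, let $c_v(\mathbf z)$ be the number of sign changes in $z_1,\dots,z_v$. Let $k(\mathbf z)$ be the largest $v$ with $c_v(\mathbf z)<H$. Following Alon et al. (1985), we record the sign changes as the roots of a polynomial:
$$P_{\mathbf z}(t)=z_1\prod_{j<k(\mathbf z):\ z_j\ne z_{j+1}}(2j+1-2t).$$
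It has degree less than $H$, and $z_vP_{\mathbf z}(v)\ge1$ for all $v\le k(\mathbf z)$. For uniform $\mathbf z$,
$$\mathbb E[V-k(\mathbf z)]=\sum_{v=1}^V\Pr\big[\mathrm{Bin}(v-1,\tfrac12)\ge H\big]=2\,\mathbb E\big(\mathrm{Bin}(V,\tfrac12)-H\big)_+.\tag{4}$$
The last equality holds because the $v$th coin raises the excess over $H$ exactly when it lands heads after at least $H$ earlier heads.

### 3.2 An Autoencoding Algorithm

**Algorithm 1.** The input is $\mathbf X$ and an accuracy $\varepsilon\in(0,1)$. Put $M=\lceil V(2V)^H/\varepsilon\rceil$.

1. For $v=1,\dots,V$, choose $s_v\in\{\pm1\}$ to minimize the expectation of $\sum_i\big(V-k(\mathbf s\circ\mathbf x^{(i)})\big)$, with $s_{v+1},\dots,s_V$ uniformly random.
2. For each $i$, put $\mathbf z=\mathbf s\circ\mathbf x^{(i)}$. Let $\mathbf e^{(i)}$ be the coefficient vector of $M^{2(k(\mathbf z)-V)-1}P_{\mathbf z}$.
3. Output $\mathbf E$ and the weights $\mathbf w_v=s_vM^{2(V-v)+2}(1,v,\dots,v^{H-1})^\top$.

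**Proposition 3.** *Algorithm 1 runs in time polynomial in $V$, $n$ and $\log(1/\varepsilon)$. For every $\mathbf X$, it returns $\mathbf E\in[-1,1]^{H\times n}$ with $\mathcal L^*(\mathbf X,\mathbf E)\le\mathrm{val}(V,H)+\varepsilon$.*

*Proof.* For uniform $\mathbf s$, each $\mathbf s\circ\mathbf x^{(i)}$ is uniform. After step 1, the average of $V-k(\mathbf s\circ\mathbf x^{(i)})$ over $i$ is therefore at most (4). The coefficients of $P_{\mathbf z}$ have magnitude at most $(2V+1)^{H-1}\le M$, so the encodings lie in $[-1,1]$. Moreover,
$$x_v^{(i)}\mathbf w_v^\top\mathbf e^{(i)}=M^{2(k(\mathbf z)-v)+1}z_vP_{\mathbf z}(v).$$
For $v\le k(\mathbf z)$ this is at least $M$, so the bit costs at most $\varepsilon/V$. For $v>k(\mathbf z)$ its magnitude is at most $(2V)^H/M\le\varepsilon/V$, so the bit costs at most $\ln2+\varepsilon/V$. The loss bound follows from (1) and Theorem 1.

The expectations in step 1 are sums of binomial tail probabilities, and each output number has $O(V\log M)$ bits. This gives the running time. ∎

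### 3.3 Initialization and Precision

The steps of PC-AE never increase the objective in (1). Started from the output of Algorithm 1, PC-AE therefore keeps the worst-case optimal guarantee, and can still improve on easier data. We do not claim to compute $\mathrm{OPT}(\mathbf X)$ for each dataset.

As in the original game, the decoder reads the entries of $\mathbf E$ as real numbers, and Algorithm 1 uses many digits of each. If $\mathbf E$ must have entries $\pm1$, the value is $(V-H)\ln2$. Copying $H$ bits achieves this, and on uniform data the loss is at least the conditional entropy of $\mathbf x$ given $\mathbf e$. Theorem 1 thus measures exactly what is gained by relaxing bits to $[-1,1]$.

## 4 Discussion and Related Work

Equation (1) comes from the classifier aggregation games of Balsubramani & Freund (2015), and is an instance of the duality between minimax log loss and maximum entropy (Grünwald & Dawid, 2004). Problem (2) is logistic PCA (Collins et al., 2001), so Theorem 1 also gives the exact worst-case loss of logistic PCA at every rank.

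Cover (1965) showed that a homogeneous halfspace in $\mathbb R^H$ fits, on average, the first $2H$ random labels of an unending sequence of points in general position. Winder (1966) counted separable labelings without general position. Alon et al. (1985) used sign changes and polynomials to bound sign rank, and Chanpuriya et al. (2020) used polynomials to embed sparse graphs exactly by logistic PCA. Our upper bounds add separated scales to these ideas. Those results concern reproducing all signs, and give no sharp lower bound on cross-entropy.

The closest lower bound is that of Chardon et al. (2026). The quantity $V\ln2-D_{\mathbf W}(\mathbf x)$ is the log-likelihood ratio of logistic regression with design $\mathbf W$ at the parameter zero. For $H\le V$, they bound the mean log-likelihood ratio by $H\ln(eV/H)$ for every design and parameter. They show that this order is attained for $H\ge3$ by Vandermonde designs with biased labels, and they remove the logarithm for $H=1$ and for Gaussian designs. At the parameter zero, Theorem 2 removes it for every design and gives the exact supremum, $2\ln2\cdot\mathbb E\min(\mathrm{Bin}(V,\frac12),H)$.

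Our key inequality, Lemma 8, is a bound on an average Kolmogorov width. Malykhin (2022) showed that a vector of $N$ independent, centered, normalized variables has expected $\ell_1$ distance at least $c(\varepsilon)N$ from any subspace of dimension $(1-\varepsilon)N$. Lemma 8 gives the exact width for logistic variables.

Three of our tools are adapted from earlier work. The density of the solution of a random $\ell_1$ regression goes back to Koenker & Bassett (1978). Lemma 7 is a version of the orthant counting behind the lopsided sets of Lawrence (1983). Reversing a linear objective, and bounding its optimal bases probabilistically, are devices from the upper bound theorem for polytopes and its extensions (McMullen, 1970; Clarkson, 1993; Wagner, 2006).

## 5 Extensions

### 5.1 Sparse Data

Binarized images typically have few active pixels, so we next restrict the data. Fix $p\in(0,\frac12]$ and put
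$$q=1-p,\qquad\alpha_p=2pq,\qquad h(p)=-p\ln p-q\ln q.$$
Let $\mathrm{val}_p(V,H)$ be the supremum of $\mathrm{OPT}(\mathbf X)$ over datasets in which every example has at most $pV$ entries equal to $+1$.

**Theorem 4.** *Fix $\alpha>0$ and let $H=\lfloor\alpha V\rfloor$. As $V\to\infty$,*
$$(\alpha_p-\alpha)_+-o(1)\ \le\ \frac{\mathrm{val}_p(V,H)}V\ \le\ \frac{h(p)}{\alpha_p}(\alpha_p-\alpha)_++o(1).$$
*In particular, the worst-case loss is $o(V)$ if and only if $\alpha\ge2p(1-p)$.*

Below the critical width, the loss is of the order of the shortfall. At the critical width, each hidden unit carries $h(p)/(\alpha_p\ln2)$ bits. This is $2$ at $p=\frac12$, about $2.6$ at $p=0.1$, and unbounded as $p\to0$. The lower bound comes from a nonasymptotic inequality.

**Theorem 5.** *Let $0<p<\frac12$, and let the bits $x_v$ be independent with $\Pr[x_v=1]=p$. For every $\mathbf W\in\mathbb R^{V\times H}$,*
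$$\mathbb E\,D_{\mathbf W}(\mathbf x)\ \ge\ 2pqV-H-\tfrac12\ln(2H+2).$$

At $p=\frac12$, Theorem 1 shows that the upper bound in Theorem 4 is tight. For $p<\frac12$ we have determined the threshold but not the exact curve below it. The two bounds differ by the factor $h(p)/\alpha_p$, which is about $1.8$ at $p=0.1$.

### 5.2 Encodings Fixed in Advance

Theorem 2 also shows how much the correlations convey on their own.

**Corollary 6.** *For uniformly random $\mathbf X\in\{\pm1\}^{V\times n}$,*
$$\inf_{\mathbf E}\ \mathbb E_{\mathbf X}\,\mathcal L^*(\mathbf X,\mathbf E)=\frac Vn\,\mathrm{val}(n,H).$$

*Proof.* By (1), $n\mathcal L^*(\mathbf X,\mathbf E)$ is the sum of $D_{\mathbf E^\top}$ over the $V$ rows of $\mathbf X$. Apply Theorem 2 to $\mathbf E^\top$. For the upper bound, take $\mathbf E^\top$ with rows in general position and rescale them as in that theorem. ∎

## References

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

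A. Balsubramani. Optimal binary autoencoding with pairwise correlations. arXiv:1611.02268, 2016.

A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete & Computational Geometry*, 10, 1993.

M. Collins, S. Dasgupta, and R. E. Schapire. A generalization of principal component analysis to the exponential family. *NIPS*, 2001.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 1965.

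P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32, 2004.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104, 1983.

Y. Malykhin. Widths and rigidity. arXiv:2205.03453, 2022.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

U. Wagner. On a geometric generalization of the upper bound theorem. *FOCS*, 2006.

R. O. Winder. Partitions of N-space by hyperplanes. *SIAM Journal on Applied Mathematics*, 14, 1966.

## Appendix A: Proofs

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent variables with distribution function $\sigma$, independent of $\mathbf x$. They are symmetric, and
$$\mathbb E(\xi-t)_+=\int_t^\infty\sigma(-r)\,dr=\phi(t),\qquad \frac{\sigma(t)}{\sigma(-t)}=\exp(t).\tag{5}$$
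The mean overshoot is $\mu(t)=\mathbb E[\xi-t\mid\xi>t]=(1+\exp t)\,\phi(t)$. It satisfies
$$\mu(t)\ge2\ln2-(1-\ln2)\,t,\qquad \mu(t)\ge1+\tfrac12(-t)_+.\tag{6}$$
The first bound is the tangent at $0$, since $\mu'(t)=\exp(t)\phi(t)-1$ and $\mu''(t)=\exp(t)\big(\phi(t)-\sigma(-t)\big)\ge0$. The second holds because $\mu-\frac\phi2=\frac\phi2\coth\frac\phi2\ge1$ and $\phi(t)\ge(-t)_+$.

Given $\mathbf W$ and $\mathbf x$, define the random piecewise linear function
$$F(\mathbf e)=\sum_{v=1}^V\big(x_v(\xi_v-\mathbf w_v^\top\mathbf e)\big)_+.$$
By (5), $\mathbb E_{\boldsymbol\xi}F(\mathbf e)=\sum_v\phi(x_v\mathbf w_v^\top\mathbf e)$. Moving the infimum inside the expectation and using linear programming duality,
$$D_{\mathbf W}(\mathbf x)\ \ge\ \mathbb E_{\boldsymbol\xi}\min_{\mathbf e}F(\mathbf e)=\mathbb E_{\boldsymbol\xi}\max\big\{\boldsymbol\xi^\top\mathbf m:\ \mathbf W^\top\mathbf m=\mathbf 0,\ 0\le x_vm_v\le1\ \ \forall v\big\}.\tag{7}$$

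### A.1 Two Lemmas

For $\mathbf x\in\{\pm1\}^N$, let $O_{\mathbf x}$ be the closed orthant $\{\mathbf m:x_vm_v\ge0\ \forall v\}$. For $T\subseteq[N]$, let $\mathbb R^T$ be the subspace of vectors supported in $T$.

**Lemma 7.** *For every convex $C\subseteq\mathbb R^N$,*
$$\#\{\mathbf x:C\cap O_{\mathbf x}\ne\emptyset\}=\#\{T:C\cap\mathbb R^T\ne\emptyset\}.$$

*Proof.* Let $\chi(K)$ be $1$ if $K$ is nonempty and $0$ otherwise. A convex set $K$ that meets both closed sides of a hyperplane meets the hyperplane. Hence
$$\chi(K\cap\{m_v\ge0\})+\chi(K\cap\{m_v\le0\})=\chi(K)+\chi(K\cap\{m_v=0\}).$$
Start from $\sum_{\mathbf x}\chi(C\cap O_{\mathbf x})$ and apply this for $v=1,\dots,N$ in turn. Each time, $K$ is $C$ intersected with the constraints on the other coordinates. The result is $\sum_T\chi(C\cap\mathbb R^T)$. ∎

**Lemma 8.** *If $\mathbf A$ has $N$ rows and rank $d$, then*
$$\mathbb E\min_{\mathbf e}\|\boldsymbol\xi-\mathbf A\mathbf e\|_1\ \ge\ 2\ln2\cdot(N-d).$$

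Since $\mathbb E|\xi|=2\ln2$, equality holds when the range of $\mathbf A$ is a coordinate subspace.

*Proof.* The cases $d=0$ and $d=N$ are immediate. Otherwise, delete columns so that $\mathbf A\in\mathbb R^{N\times d}$, and call its rows $\mathbf a_v$.

We may assume that $\mathbf A$ is generic in two respects. First, $\mathbf A_I$ is invertible whenever $|I|=d$. Second, if $\mathbf A^\top\mathbf m=\mathbf 0$ and $m_v=\pm1$ for all $v$ outside such an $I$, then $m_v\neq\pm1$ for all $v\in I$. These conditions exclude finitely many proper algebraic sets. The minimum in the lemma is upper semicontinuous in $\mathbf A$ and at most $\|\boldsymbol\xi\|_1$, so the reverse Fatou lemma transfers the bound from generic matrices to their limits.

The dual program maximizes $\boldsymbol\xi^\top\mathbf m$ over the polytope
$$Q=\{\mathbf m\in[-1,1]^N:\mathbf A^\top\mathbf m=\mathbf 0\}.$$
Almost surely it has a unique optimal vertex. Every vertex has at least $N-d$ coordinates equal to $\pm1$, so by genericity the set $I=\{v:|m_v|<1\}$ has size exactly $d$. By complementary slackness, the vertex $\mathbf m$ is optimal if and only if $\mathbf e=\mathbf A_I^{-1}\boldsymbol\xi_I$ satisfies
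$$m_v\xi_v\ \ge\ t_v:=m_v\mathbf a_v^\top\mathbf e\qquad\text{for all }v\notin I.$$
In that case $\mathbf e$ is the primal minimizer. Changing variables from $\boldsymbol\xi_I$ to $\mathbf e$, the optimal pair $(\mathbf m,\mathbf e)$ has density
$$\rho(\mathbf m,\mathbf e)=|\det\mathbf A_I|\prod_{v\in I}\sigma'(\mathbf a_v^\top\mathbf e)\prod_{v\notin I}\sigma(-t_v)$$
with respect to counting measure on vertices times Lebesgue measure.

The point $-\mathbf m$ is also a vertex of $Q$, with the same $I$. Put $S=\sum_{v\notin I}t_v$. By (5),
$$\rho(-\mathbf m,\mathbf e)=\rho(\mathbf m,\mathbf e)\exp(S).$$
Summing over vertices and integrating gives $\mathbb E\exp(S)=1$. Since $|S|=O(\|\boldsymbol\xi\|_1)$ is integrable, Jensen's inequality gives $\mathbb ES\le0$.

Given $(\mathbf m,\mathbf e)$, each $m_v\xi_v$ with $v\notin I$ is a logistic variable conditioned to exceed $t_v$. Its residual $|\xi_v-\mathbf a_v^\top\mathbf e|$ therefore has mean $\mu(t_v)$. By (6),
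$$\mathbb E\min_{\mathbf e}\|\boldsymbol\xi-\mathbf A\mathbf e\|_1=\mathbb E\sum_{v\notin I}\mu(t_v)\ge2\ln2\,(N-d)-(1-\ln2)\,\mathbb ES\ge 2\ln2\,(N-d).\qquad∎$$

### A.2 The Exact Value

*Proof of Theorem 2.* Let $Q=\{\mathbf m\in[-1,1]^V:\mathbf W^\top\mathbf m=\mathbf 0\}$, which contains $\mathbf 0$. Apply Lemma 7 to $Q\cap\{\boldsymbol\xi^\top\mathbf m\ge r\}$ and integrate over $r\ge0$. This gives, for every $\boldsymbol\xi$,
$$\sum_{\mathbf x}\max_{Q\cap O_{\mathbf x}}\boldsymbol\xi^\top\mathbf m=\sum_T\max_{Q\cap\mathbb R^T}\boldsymbol\xi^\top\mathbf m=\sum_T\min_{\mathbf e}\|\boldsymbol\xi_T-\mathbf W_T\mathbf e\|_1 .$$
Take expectations. By (7), the left side becomes at most $\sum_{\mathbf x}D_{\mathbf W}(\mathbf x)$. By Lemma 8, the right side becomes at least $2\ln2\sum_T(|T|-\operatorname{rank}\mathbf W_T)$. This proves (3).

Rescaling rows preserves ranks, so (3) gives the same lower bound for $\mathbf W^\varepsilon$. It remains to bound the limit from above. Call $v$ *blocked* if $-x_v\mathbf w_v$ lies in the convex cone generated by $\{x_j\mathbf w_j:j<v\}$. For each unblocked $v$, Farkas' lemma gives a vector $\mathbf g_v$ with $x_v\mathbf w_v^\top\mathbf g_v>0$ and $x_j\mathbf w_j^\top\mathbf g_v\ge0$ for all $j<v$.

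Encode $\mathbf x$ by $\mathbf e=\sum_{v\text{ unblocked}}\varepsilon^{-v-1/2}\mathbf g_v$. Under $\mathbf W^\varepsilon$, the signed logit of bit $j$ is
$$\sum_{v\text{ unblocked}}\varepsilon^{\,j-v-1/2}\,x_j\mathbf w_j^\top\mathbf g_v .$$
The terms with $v<j$ tend to zero, and the others are nonnegative. If $j$ is unblocked, the term $v=j$ tends to infinity. Therefore
$$\limsup_{\varepsilon\downarrow0}D_{\mathbf W^\varepsilon}(\mathbf x)\le\ln2\cdot\#\{v:v\text{ is blocked}\}.$$

Now fix $v$ and $x_v$. The index $v$ is blocked exactly when the convex set $\{\mathbf c\in\mathbb R^{v-1}:\sum_{j<v}c_j\mathbf w_j=-x_v\mathbf w_v\}$ meets the orthant of $(x_1,\dots,x_{v-1})$. By Lemma 7, this has the same probability as the event
$$\mathcal A_v=\big\{\mathbf w_v\in\operatorname{span}\{\mathbf w_j:j\in T,\ j<v\}\big\}.$$
We have $|T|-\operatorname{rank}\mathbf W_T=\sum_{v\in T}\mathbf 1[\mathcal A_v]$, and $\mathcal A_v$ is independent of whether $v\in T$. So the expected number of blocked indices is $2\,\mathbb E[|T|-\operatorname{rank}\mathbf W_T]$, as required. ∎

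*Proof of Theorem 1.* A minor of a matrix on $G$ is a nonzero polynomial in the free entries exactly when its rows and columns have a perfect matching in $G$. Hence $\operatorname{rank}\mathbf W_T\le\nu_G(T)$ for every $\mathbf W$ on $G$, and a generic such $\mathbf W$ gives equality for all $T$. Applying (2) and (3) to the dataset $\{\pm1\}^V$ proves the lower bound.

For the upper bound, take any dataset $\mathbf X$, a generic $\mathbf W$ on $G$, and a uniform $\mathbf s\in\{\pm1\}^V$. The matrix $\operatorname{diag}(\mathbf s)\mathbf W^\varepsilon$ is on $G$, and its distortion on $\mathbf x^{(i)}$ is $D_{\mathbf W^\varepsilon}(\mathbf s\circ\mathbf x^{(i)})$. Averaging over $\mathbf s$ in (2) gives $\mathrm{OPT}_G(\mathbf X)\le\mathbb E\,D_{\mathbf W^\varepsilon}(\mathbf x)$ with $\mathbf x$ uniform. Let $\varepsilon\downarrow0$ and use Theorem 2.

For the complete graph, $|T|-\nu_G(T)=(|T|-H)_+$, which gives the binomial formula. ∎

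### A.3 Sparse Data

For biased bits the orthants are no longer equally likely, so we apply the mirror argument directly to the program in (7).

*Proof of Theorem 5.* The claim is trivial if $H\ge V$, so let $1\le H<V$. Identify $\mathbb R^j$ with the first $j$ coordinates of $\mathbb R^H$. Let $\mathbf w_v^j$ be the projection of $\mathbf w_v$ to $\mathbb R^j$, and $\mathbf u_j$ the $j$th unit vector. Since $D_{\mathbf W}$ is upper semicontinuous in $\mathbf W$, we may assume two generic conditions.

- **(G1)** For each $j\in[H]$, any $j$ of the vectors $\mathbf w_1^j,\dots,\mathbf w_V^j,\mathbf u_j$ are linearly independent.
- **(G2)** If $|I|=H$, $\mathbf W^\top\mathbf m=\mathbf 0$, and the entries of $\mathbf m$ outside $I$ lie in $\{0,\pm1\}$ and are not all zero, then no entry in $I$ lies in $\{0,\pm1\}$.

Call $v$ *violated*, *tight* or *slack* at $\mathbf e$ according as $x_v(\xi_v-\mathbf w_v^\top\mathbf e)$ is positive, zero or negative. Almost surely, for every $j\ge 0$, no point of $\mathbb R^j$ has more than $j$ tight indices.

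Let $\hat{\mathbf e}$ minimize $(F(\mathbf e),|e_H|,\dots,|e_1|)$ lexicographically. It exists and is unique, because $F$ is minimized on a nonempty polyhedron and each later stage fixes one coordinate. All the components are convex, so a local lexicographic minimizer is global.

**Step 1: counting the indices that are not slack.** Define $\hat{\mathbf e}^{-v}$ in the same way, with term $v$ removed from $F$. If $v$ is slack at either $\hat{\mathbf e}$ or $\hat{\mathbf e}^{-v}$, the two objectives agree near that point, so the two points coincide. Thus, almost surely, $v$ is not slack at $\hat{\mathbf e}$ exactly when
$$x_v=\eta_v:=\operatorname{sgn}(\xi_v-\mathbf w_v^\top\hat{\mathbf e}^{-v}).$$
The sign $\eta_v$ is independent of $x_v$. Hence
$$\mathbb E\big[(1+(q-p)x_v)\mathbf 1[x_v=\eta_v]\big]=2q\cdot p\Pr[\eta_v=1]+2p\cdot q\Pr[\eta_v=-1]=2pq.$$
Summing over $v$,
$$2pqV=\mathbb E\sum_{v\text{ not slack at }\hat{\mathbf e}}\big(1+(q-p)x_v\big).\tag{8}$$

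**Step 2: optimality certificates.** A *pattern* is a tuple $(j,\tau,I,\mathbf m)$ with $I\subseteq[V]$, $|I|=j$, $\mathbf m\in\mathbb R^V$ and $m_v\ne0$ on $I$, of one of three kinds:

- (a) $j=H$, $\tau=0$, $\mathbf W^\top\mathbf m=\mathbf 0$, $|m_v|<1$ on $I$, and $m_v\in\{0,\pm1\}$ outside $I$;
- (b) $j\in[H]$, $\tau=\pm1$, $\sum_vm_v\mathbf w_v^j=\tau\mathbf u_j$, and $m_v=0$ outside $I$;
- (c) $j=\tau=0$ and $\mathbf m=\mathbf 0$.

By (G1), the entries of $\mathbf m$ in $I$ are determined by the rest of the tuple, so there are finitely many patterns. The pair $(j,\tau)$ is the *type* of the pattern. There are $2H+2$ types.

Put $U=\{v\notin I:m_v\ne0\}$, which is nonempty exactly in kind (a). The pattern *holds at* $\mathbf e\in\mathbb R^j$ if the tight set at $\mathbf e$ is $I$, the violated set is $U$, and $x_v=\operatorname{sgn}m_v$ on $I\cup U$.

*At most one pattern of each type holds.* Suppose a pattern of kind (a) holds at $\mathbf e$. For all $\mathbf e'$,
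$$F(\mathbf e')\ge\sum_vm_v(\xi_v-\mathbf w_v^\top\mathbf e')=\boldsymbol\xi^\top\mathbf m=F(\mathbf e).$$
Equality forces $I$ to be tight at $\mathbf e'$, so $\mathbf e$ is the unique minimizer of $F$. In kind (b), every $\mathbf e'\in\mathbb R^j$ with $F(\mathbf e')=0$ satisfies
$$\tau(e'_j-e_j)=\sum_{v\in I}m_v(\mathbf w_v^\top\mathbf e'-\xi_v)\ge0,$$
with equality only at $\mathbf e'=\mathbf e$. So $\mathbf e$ is the unique minimizer of $\tau e_j$ on $\mathbb R^j\cap\{F=0\}$. In both cases the type and $(\mathbf x,\boldsymbol\xi)$ determine $\mathbf e$, and hence the pattern. Kind (c) has only one pattern.

*Almost surely, some pattern holds at $\hat{\mathbf e}$.* There are three cases.

- Suppose $F(\hat{\mathbf e})>0$. Take an optimal vertex $\mathbf m\neq\mathbf 0$ of the dual program in (7). Its entries lie in $\{0,\pm1\}$ outside some set $I$ of size $H$, and by (G1) these entries are not all zero. By (G2), $0<|m_v|<1$ on $I$. Complementary slackness shows that $I$ is tight, hence is the whole tight set, and that $U$ is the violated set. This gives kind (a).
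- Suppose $F(\hat{\mathbf e})=0$ and $\hat{\mathbf e}\ne\mathbf 0$. Let $j$ be the last index with $\hat e_j\neq0$, and let $\tau=\operatorname{sgn}\hat e_j$. Then $\hat{\mathbf e}$ minimizes $|e_j|$, and hence $\tau e_j$, on the convex set $\mathbb R^j\cap\{F=0\}$. By duality, $\tau\mathbf u_j$ is a nonnegative combination of the vectors $x_v\mathbf w_v^j$ with $v$ tight. There are at most $j$ of these. By (G1) there are exactly $j$, all with positive coefficients. This gives kind (b).
- If $F(\hat{\mathbf e})=0$ and $\hat{\mathbf e}=\mathbf 0$, the pattern of kind (c) holds.

Call the pattern found in this way the *selected* pattern. Any pattern of kind (a) that holds is the selected one.

**Step 3: reflection.** Fix a pattern. Put $t_v=m_v\mathbf w_v^\top\mathbf e$ for $v\in U$. Let $\pi_v=p$ if $m_v>0$, and $\pi_v=q$ if $m_v<0$. Changing variables from $\boldsymbol\xi_I$ to $\mathbf e$, the event that the pattern holds at $\mathbf e\in\mathbb R^j$ has density
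$$\big|\det(\mathbf w_v^j)_{v\in I}\big|\prod_{v\in I\cup U}\pi_v\prod_{v\in I}\sigma'(\mathbf w_v^\top\mathbf e)\prod_{v\in U}\sigma(-t_v)\prod_{v\notin I\cup U}\big(p\,\sigma(\mathbf w_v^\top\mathbf e)+q\,\sigma(-\mathbf w_v^\top\mathbf e)\big).$$
For $j=0$ this is a point mass. The mirror image $(j,-\tau,I,-\mathbf m)$ is also a pattern. By (5), its density at the same $\mathbf e$ is the density above multiplied by $\exp(Z)$, where
$$Z=\ln\frac qp\sum_{v\in I\cup U}\operatorname{sgn}m_v+\sum_{v\in U}t_v .$$

From now on, evaluate $I$, $U$, $t_v$ and $Z$ at the selected pattern and $\hat{\mathbf e}$. The variables $t_v$ and $Z$ are integrable, since $\|\hat{\mathbf e}\|=O(\|\boldsymbol\xi\|_1)$. The expectation $\mathbb E\exp(Z)$ is at most the sum, over all patterns, of the probability that the mirror image holds. By Step 2, this sum is at most the number of types. Jensen's inequality gives
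$$\mathbb EZ\le\ln(2H+2).$$

**Step 4: conclusion.** Put $\lambda=(q-p)/\ln(q/p)$. Since $q-p=\tanh(\frac12\ln\frac qp)$, we have $0<\lambda\le\frac12$. The indices that are not slack form $I\cup U$, and on them $x_v=\operatorname{sgn}m_v$. So (8) and the second bound in (6) give
$$2pqV=\mathbb E|I|+\lambda\,\mathbb EZ+\mathbb E\sum_{v\in U}(1-\lambda t_v)\ \le\ H+\tfrac12\ln(2H+2)+\mathbb E\sum_{v\in U}\mu(t_v).$$
Given that a pattern of kind (a) holds at $\mathbf e$, each $x_v\xi_v$ with $v\in U$ is a logistic variable conditioned to exceed $t_v$. In the other kinds, $U$ is empty and $F(\hat{\mathbf e})=0$. The last expectation therefore equals $\mathbb EF(\hat{\mathbf e})$, which is at most $\mathbb E\,D_{\mathbf W}(\mathbf x)$ by (7). ∎

*Proof of Theorem 4.* For the lower bound, fix a rational $p'\in(0,p)$. Take independent bits with $\Pr[x_v=1]=p'$, conditioned on having at most $pV$ ones. This law has rational probabilities, so it is the empirical law of an admissible dataset. The conditioning event has probability $1-o(1)$, and $0\le D_{\mathbf W}\le V\ln2$. Conditioning therefore changes $\mathbb E\,D_{\mathbf W}$ by $o(V)$, uniformly in $\mathbf W$. By (2) and Theorem 5,
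$$\mathrm{val}_p(V,H)\ge\big(2p'(1-p')-\alpha-o(1)\big)V.$$
Let $p'\uparrow p$, and recall that the value is nonnegative.

For the upper bound, fix $0<\beta<\min(1,\alpha/\alpha_p)$ and put $K=\lfloor\beta V\rfloor$. Apply one uniformly random permutation of the coordinates to all the examples. Give position $v\le K$ the weights $(1,v,\dots,v^{H-2},0)$, and every later position the weights $(0,\dots,0,1)$. The distortion is then the sum of the distortions of these two blocks.

Consider an example with $r\le pV$ ones. The number of sign changes in its first $K$ positions has mean
$$(K-1)\frac{2r(V-r)}{V(V-1)}\le\alpha_pK.$$
Its variance is $O(V)$ uniformly in $r$, because sign changes at disjoint pairs of positions have covariance $O(1/V)$. By Chebyshev's inequality, there are at most $H-2$ sign changes with probability $1-O(1/V)$. In that event a polynomial of degree at most $H-2$ matches all $K$ signs, and scaling it up shows that the first block has distortion zero. That distortion never exceeds $K\ln2$, so its mean is $O(1)$.

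In the second block, take $e_H=\ln(p/q)$. Each position then has expected loss
$$\frac rV\ln\frac1p+\Big(1-\frac rV\Big)\ln\frac1q\le h(p).$$
Averaging over the examples, some permutation gives loss at most $(1-\beta)h(p)V+O(1)$. Letting $\beta\uparrow\min(1,\alpha/\alpha_p)$ completes the proof. ∎
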